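# Exact identification of active convex quadratic constraints by a trust region method with linear programming subproblems

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the minimization of a convex quadratic function subject to convex quadratic inequalities. Suppose that the data are integers of size $s$ and that the constraint Hessians have $k$ distinct null spaces. We show that $s^{O(\sqrt k)}$ arithmetic operations and linear programs suffice to decide feasibility exactly and, when the solution is unique, to find its active set. The bound is polynomial for any intersection of ellipsoids and half-spaces, and subexponential in the number of constraints in general. No constraint qualification or strict complementarity is assumed. Operations are counted at unit cost, and the numbers involved may be exponentially long. Together with the recent strongly polynomial algorithms for linear programming, the result shows that finding the active set of a projection onto an intersection of ellipsoids and half-spaces is polynomial-time equivalent to testing the sign of an arithmetic circuit.

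**Keywords:** Trust region methods, active set identification, convex quadratic constraints, arithmetic complexity.

## 1 Introduction

Many methods for constrained optimization discover, after finitely many iterations, which constraints are active at the solution. Conn, Gould, Sartenaer and Toint [7] proved this for trust region methods that replace projections by linear minimization in iteration dependent norms. Their theory covers curved constraints. It assumes independent constraint normals and nondegeneracy, and it gives no bound on the iteration at which identification occurs. Section 7.3 of [7] exhibits a problem with two convex quadratic constraints where an active constraint may never be detected.

Degenerate problems were later treated by tests that are valid close enough to the solution [10, 22]. Iteration bounds are also available in terms of a nondegeneracy margin [21]. When the constraints are linear and the objective is quadratic, the relevant margins have polynomially many digits, and the problem can be solved exactly in polynomial time [15]. Strongly polynomial algorithms are known for important separable cases [8, 27] and, since 2026, for linear programming [23].

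Curved constraints are different. The solution may have exponential algebraic degree [20], and an inactive constraint may have a doubly exponentially small slack. Ellipsoid and interior point methods [14, 19] have bounds proportional to $\log(1/\epsilon)$ for accuracy $\epsilon$, and these bounds are exponential at the accuracy required. Algebraic methods are polynomial when the number of constraints [3, 13] or of variables [24] is fixed, and exponential when both grow. Counts of order $\log\log(1/\epsilon)$ are known for a single ball constraint [28] and for certain monotone systems of equations [9]. We know of no polynomial bound for deciding whether a given family of ellipsoids has a common point, even with arithmetic at unit cost.

This paper asks how many linear programs are needed to identify curved constraints. We count linear programs and exact arithmetic operations, and obtain the following results for convex quadratic objectives and constraints.

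- Suppose that the constraint Hessians fall into $k$ classes, and are comparable within a factor $\kappa$ in each class. For fixed $k$, an $\epsilon$-solution is found at a cost polynomial in the dimensions, $\log\kappa$ and $\log\log(1/\epsilon)$. The data and the radius of the search region are assumed to be at most $1/\epsilon$ (Theorem 10).
- For integer data of size $s$, with $k$ distinct Hessian null spaces, feasibility is decided at cost $s^{O(\sqrt k)}$. So is the active set, if the solution is unique (Theorem 12). Any number of ellipsoids and half-spaces gives $k\le2$.
- Identifying the active set of a projection onto ellipsoids and half-spaces is at least as hard as the circuit sign problem PosSLP (Theorem 13). Given [23], the two problems are equivalent (Corollary 14).

None of these results needs a Slater point, independent normals or strict complementarity. We do not obtain a polynomial bound for unbounded $k$, and we make no claim of polynomial bit complexity.

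The method works on the dual problem. Given a good primal estimate, linear programs reveal how large each dual slack can be near optimality. We guess that the slacks which have been shrinking quickly will continue to shrink, and build a trust region accordingly. A correct guess doubles the number of digits gained. A wrong guess shows that some slack, or its multiplier, has covered a fixed fraction of the logarithmic distance to its final value, and this can happen only rarely.

Several ingredients have precedents. Splitting variables by their rate of decrease, and taking long steps across spectral gaps, come from layered and trust region interior point methods for linear programming [1, 16, 26]. Charging progress to variables that approach unknown final values is used in [17, 27]. Our search for a scaling combines the balanced queries of [6] with a decomposition modelled on [11]; see [12] for such a combination in the setting of contraction maps.

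Section 2 states the problem. Section 3 describes a barrier algorithm, which computes the steps of the trust region algorithm of Section 4. The scaling of the multipliers is treated in Section 5, and the active set in Section 6. Section 7 discusses consequences for complexity. One technical proof is deferred to Appendix A, and Appendix B lists the main symbols.

## 2 The problem and its dual

### 2.1 The problem

Let
$$q_i(x)=\tfrac12\langle x,Q_ix\rangle+\langle b_i,x\rangle+c_i\qquad(i=0,\dots,m),$$
where $m\ge1$, and write $f=q_0$. We consider
$$\min f(x)\quad\text{subject to}\quad x\in X\stackrel{\rm def}{=}\{x\in\mathbf R^n\mid q_i(x)\le0,\ i=1,\dots,m\}.\tag{2.1}$$
As in [5, 7], the active set at $x\in X$ is $A(x)=\{i\ge1\mid q_i(x)=0\}$. Our assumptions are as follows.

**AS.1** The matrices $Q_0,\dots,Q_m$ are symmetric and positive semidefinite.

**AS.2** We are given a partition of $\{1,\dots,m\}$ into non-empty classes $C_1,\dots,C_k$, positive semidefinite matrices $S_1,\dots,S_k$ and a number $\kappa\ge1$ such that $S_j\preceq Q_i\preceq\kappa S_j$ for $i\in C_j$.

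**AS.3** We are given an integer $\nu\ge2$ such that $n$, $m$, $\kappa$ and all $\|Q_i\|_2$, $\|b_i\|_2$, $|c_i|$ are at most $\omega\stackrel{\rm def}{=}2^{2^\nu}$.

Note that (AS.2) can always be satisfied with $k=m$ and $\kappa=1$. All linear constraints can be placed in one class, with $S_j=0$. By an *ellipsoid* we mean a constraint with $Q_i\succ0$.

An *operation* is an exact addition, subtraction, multiplication, division or comparison. The *cost* of an algorithm is the number of its operations plus the number of linear programs that it solves. All linear programs used for (2.1) have $O(n+m)$ variables and constraints. Repeated squaring produces $2^p$ in $O(\log(2+|p|))$ operations. The constants in $O(\cdot)$ are absolute.

### 2.2 The dual function and its linear models

It is convenient to study dual functions in a slightly more general form. Let $\mathcal A$ be an affine subspace of $\mathbf R^N$, and let
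$$L(x,z)=\tfrac12\langle x,H(z)x\rangle+\langle g(z),x\rangle+c(z),$$
where the symmetric matrix $H$, the vector $g$ and the scalar $c$ are affine in $z\in\mathcal A$. Wherever $H(z)\succ0$, we define
$$x(z)=-H(z)^{-1}g(z),\qquad F(z)=-\min_xL(x,z).$$
To each $y\in\mathbf R^n$ we attach two affine functions of $z$,
$$\ell_y(z)=-L(y,z),\qquad r_y(z)=H(z)y+g(z).$$

**Lemma 1** *The function $F$ is convex on $\{z\in\mathcal A\mid H(z)\succ0\}$. On this set, for every $y$,*
$$F(z)-\ell_y(z)=\tfrac12\langle r_y(z),H(z)^{-1}r_y(z)\rangle=\tfrac12\langle y-x(z),H(z)(y-x(z))\rangle.\tag{2.2}$$
*If $y=x(\bar z)$, then $r_y(\bar z)=0$ and $\ell_y$ is the tangent of $F$ at $\bar z$.*

**Proof.** Convexity holds because $F=\max_y\ell_y$. Completing the square gives (2.2), since $r_y(z)=H(z)(y-x(z))$. For $y=x(\bar z)$, the middle expression in (2.2) is $O(\|z-\bar z\|_2^2)$. $\Box$

## 3 A barrier algorithm with long steps

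In this section $\Omega$ is the intersection of $\mathcal A$ with a box, and $H(z)\succ0$ on $\Omega$. After shifting and scaling the coordinates, we may take the box to be $[0,1]^N$. For $t>0$ and $z\in\mathcal A\cap(0,1)^N$, let
$$B(z)=-\sum_{a=1}^N\ln\big(4z_a(1-z_a)\big)\ge0,\qquad\Phi_t(z)=tF(z)+B(z).$$
We denote the minimizer of $\Phi_t$ by $z(t)$, and call $\Phi_t(z)-\Phi_t(z(t))$ the *$t$-gap* of $z$. Comparing the optimality of two such minimizers shows that $B(z(t))$ is nondecreasing in $t$.

### 3.1 The LB Algorithm

**Lemma 2** *The function $\Phi_t$ is standard self-concordant. If the $t$-gap of $z$ is at most one, then*
$$t\,[F(z)-\min_\Omega F]\le5N.\tag{3.1}$$

**Proof.** Let $h\ne0$ be parallel to $\mathcal A$. Let $H'$ and $r'$ be the derivatives of $H$ and $r_{x(z)}$ along $h$. By (2.2),
$$D^2F[h,h]=\langle r',H^{-1}r'\rangle,\qquad D^3F[h,h,h]=-3\langle H^{-1}r',H'H^{-1}r'\rangle.$$
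Put $a^2=tD^2F[h,h]$ and $b^2=D^2B[h,h]$, with $a,b\ge0$. The points $z\pm h/b$ lie in $\Omega$, so $-bH\preceq H'\preceq bH$. Hence
$$|D^3\Phi_t[h,h,h]|\le3a^2b+2b^3\le2(a^2+b^2)^{3/2}.$$

Now let $z'$ be the midpoint of $z$ and a minimizer of $F$ on $\Omega$. Then $B(z')\le B(z)+2N\ln2$. The inequality $\Phi_t(z)\le\Phi_t(z')+1$ and the convexity of $F$ bound the left side of (3.1) by $4N\ln2+2\le5N$. $\Box$

We use the following standard facts on self-concordant functions [18, Section 4.1].

- If $\varrho$ is the Newton decrement at $z$, then the gap is at least $\varrho-\ln(1+\varrho)$. It is at most $\varrho^2$ when $\varrho\le\frac14$. In particular, a gap of at most $\frac1{40}$ implies $\varrho\le\frac14$.
- The same lower bound on the gap holds when $\varrho$ is the distance from $z$ to the minimizer, in the Hessian norm at the minimizer.
- From a point with gap $G$, the damped Newton method reaches a squared decrement of at most $\epsilon$ in $O(1+G+\log\log(1/\epsilon))$ steps.

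Square roots are avoided by using the step length $1/(2+2\varrho^2)$ while the decrement $\varrho$ exceeds $\frac14$. By convexity, this still decreases $\Phi_t$ by an absolute constant.

The algorithm takes a target $T>0$, an integer $D\ge2$, a bound $\beta\ge N$, and a point $z^0$ such that
$$B(z^0)\le\beta,\qquad T\,[F(z^0)-\min_\Omega F]\le2^D.\tag{3.2}$$
We take $\beta$ to be an integer multiple of $\ln2$, so that the test in Step 2 needs no logarithm.

**LB (Long-step Barrier) Algorithm**

**Step 0: initialization.** Set $t=t_0=2^{-D}T$, $z=z^0$ and $\epsilon=2^{-D-10}$.

**Step 1: centring.** Apply Newton's method to $\Phi_t$ until the squared decrement at $z$ is at most $\epsilon$.

**Step 2: stopping test.** If $t=T$ or $B(z)>\beta$, return $z$.

**Step 3: parameter update.** Among the values $t'=2^{2^j}t\le T$, $j=0,1,\dots$, select the largest for which either $j=0$ or the decrement of $\Phi_{t'}$ at $z$ is at most $\frac14$. Set $t=t'$ and go to Step 1.

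### 3.2 Properties of the LB Algorithm

While the path $z(t)$ stays away from the boundary, its optimal value is almost affine in $t$, except near a few values of $t$.

**Lemma 3** *Assume that $\bar t>t_0$ and that $\bar z=z(\bar t)$ satisfies $B(\bar z)\le3\beta$. Put $\psi(t)=\Phi_t(z(t))-tF(\bar z)$. Then $[t_0,\bar t]$ is a union of at most $N+1$ intervals $[t_-,t_+]$, on each of which*
$$|\psi(t)-\rho|\le e(t)\stackrel{\rm def}{=}\gamma\Big(\frac{t_-}{t}+\frac t{t_+}\Big).\tag{3.3}$$
*Here $\rho$ depends on the interval but not on $t$, and $1\le\gamma\le2^{O(\beta)}$.*

**Proof.** We write $\gamma_1,\gamma_2,\dots$ for positive bounds of size $2^{O(\beta)}$. On $S=\{z\mid B(z)\le3\beta+1\}$, all coordinates lie in $[\mu,1-\mu]$, where $\mu=\frac14\exp(-3\beta-1)$. Thus $\|\nabla B\|_2\le\gamma_1$ on $S$. For $z,z'\in S$, the point $(z-\mu z')/(1-\mu)$ lies in $\Omega$, and so $H(z)\succeq\mu H(z')$.

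We have $\bar t\,\nabla F(\bar z)=-\nabla B(\bar z)$ along $\mathcal A$. Applying (2.2) with $y=x(\bar z)$ therefore gives, for $z\in S$,
$$\mu\,\Xi(z-\bar z)-\gamma_2/\bar t\ \le\ F(z)-F(\bar z)\ \le\ \mu^{-1}\Xi(z-\bar z)+\gamma_2/\bar t.\tag{3.4}$$
Here
$$\Xi(h)=\tfrac12\langle r_y(\bar z+h),H(\bar z)^{-1}r_y(\bar z+h)\rangle$$
is a positive semidefinite quadratic form on the directions of $\mathcal A$.

Cut $[t_0,\bar t]$ at the reciprocals of the positive eigenvalues of $\Xi$, and consider one resulting interval $[t_-,t_+]$. Let $V$ be spanned by the eigenvectors with eigenvalue at most $1/t_+$. All other eigenvalues are at least $1/t_-$. Let $\rho\le3\beta$ be the minimum of $B$ on $\bar z+V$. Evaluating $\Phi_t$ at the point where it is attained, and using (3.4), we obtain
$$\psi(t)\le\rho+\gamma_3t/t_+.$$

For the lower bound, let $d$ be the distance from $z(t)$ to $\bar z+V$, and recall that $B(z(t))\le3\beta$. If $\gamma_1d\le1$, the segment from $z(t)$ to its projection on $\bar z+V$ stays in $S$, so $B(z(t))\ge\rho-\gamma_1d$. Otherwise $B(z(t))\ge0\ge\rho-3\beta\gamma_1d$. In both cases, (3.4) yields
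$$\psi(t)\ge\rho-3\beta\gamma_1d+\mu\frac t{t_-}d^2-\gamma_2\frac t{t_+}\ge\rho-\gamma_4\frac{t_-}t-\gamma_2\frac t{t_+}.\qquad\Box$$

**Theorem 4** *Under (3.2), the LB Algorithm stops after a number of operations polynomial in $n$, $N$, $\beta$ and $\log D$. Suppose furthermore that some $z'$ satisfies*
$$B(z')\le\beta-2,\qquad T\,[F(z')-\min_\Omega F]\le1.\tag{3.5}$$
*Then the returned point satisfies $F(z)\le\min_\Omega F+5N/T$.*

**Proof.** Let $\bar t$ be the last parameter at which Step 2 does not stop. We may assume that it exists and exceeds $t_0$, as there are otherwise at most two iterations. The point computed at $\bar t$ is within distance one of $z(\bar t)$ in the Hessian norm at $z(\bar t)$. Its distances to the faces of the box are thus at most twice those of $z(\bar t)$. This gives $B(z(\bar t))\le\beta+2N\ln2\le3\beta$, and Lemma 3 applies.

Let $2t_-\le t\le t'\le t_+$, let $z$ be the point computed at $t$, and put $Y=t[F(z)-F(\bar z)]$. By (3.3),
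$$Y+B(z)\le\rho+e(t)+\epsilon,\qquad\tfrac12Y+B(z)\ge\psi(t/2)\ge\rho-2e(t).$$
Hence $Y\le6e(t)+2\epsilon$. The $t'$-gap of $z$ is therefore
$$\Big(\frac{t'}t-1\Big)Y+[Y+B(z)]-\psi(t')\le\frac{t'}t\,[6e(t)+2\epsilon]+e(t')\le7\gamma\,\frac{t'}t\Big(\frac{t_-}t+\frac t{t_+}\Big)+2^{-9}.$$
Put $\chi=\log_2\min[t/t_-,t_+/t]$. The last bound is below $\frac1{40}$ if $t'/t\le2^\chi/(1000\gamma)$.

Consequently, Step 3 increases $\log_2t$ by at least $\chi/4$ whenever $\chi\ge2\log_2(1000\gamma)$. It always increases $\log_2t$ by at least one. Each interval has logarithmic length at most $D$, and is thus crossed in $O(\beta+\log D)$ iterations.

The first centring starts with a gap of at most $\beta+1$, by (3.2). Later centrings start with a gap of at most $5N+1$, by (3.1) if $j=0$ and by the decrement test otherwise. This proves the operation count.

Under (3.5), each centred point satisfies
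$$B(z)\le B(z')+t[F(z')-F(z)]+\epsilon\le\beta.$$
The algorithm therefore reaches $t=T$, and (3.1) completes the proof. $\Box$

## 4 A trust region algorithm for well-conditioned Lagrangians

We now minimize $F$ over $\Pi=\mathcal A\cap\mathbf R^N_+$, under the following assumption.

**AS.4** The polyhedron $\Pi$ is non-empty and bounded. On $\Pi$, one has $I\preceq H(z)\preceq\kappa_1I$, $\|g(z)\|_\infty\le2^D$ and $|c(z)|\le2^D$. Moreover $2^D\ge M$, where $M$ is the least power of two that is at least $64n^3\kappa_1^2N$.

Nothing is assumed about the conditioning of $\Pi$ or of the Hessian of $F$. Coordinates that vanish identically on $\Pi$ can be found by $N$ linear programs and removed, so we suppose that there are none.

Fix a minimizer $z_*$, and write $F_*=F(z_*)$ and $x_*=x(z_*)$. The tangent $\ell_{x_*}$ is also minimized over $\Pi$ at $z_*$. Linear programming duality thus gives a vector $\pi\ge0$ with $\ell_{x_*}(z)=F_*+\langle\pi,z\rangle$ on $\mathcal A$. By (2.2),
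$$F(z)=F_*+\langle\pi,z\rangle+\tfrac12\langle x(z)-x_*,H(z)(x(z)-x_*)\rangle.\tag{4.1}$$
This holds wherever $H(z)\succ0$, including points of $\mathcal A$ outside $\Pi$.

For $\delta>0$, define
$$K(\delta)=\{z\in\Pi\mid F(z)\le F_*+\delta\},\qquad U_a(\delta)=\max_{z\in K(\delta)}z_a>0.$$
The function $U_a$ is nondecreasing. Contracting $K(\delta)$ towards $z_*$ shows that $U_a(\delta)/\delta$ is nonincreasing. From the definition and (4.1), we also have
$$z_{*a}\le U_a(\delta),\qquad\pi_aU_a(\delta)\le\delta.\tag{4.2}$$

### 4.1 A test based on linear programs

In the spirit of the criticality measure of [7], we minimize a linear model over a polyhedral region and examine how the value depends on its radius. Let
$$\alpha_y(\Delta)=\min\{\ell_y(z)\mid z\in\Pi,\ \|r_y(z)\|_\infty\le\Delta\}.$$
This is a convex nonincreasing function of $\Delta$. We call $(y,\Delta)$ *acceptable* if $\alpha_y(\Delta)$ is finite and
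$$\alpha_y(\Delta)-\alpha_y(2\Delta)\le2n\Delta^2.\tag{4.3}$$
For an acceptable pair, we define
$$P=\{z\in\Pi\mid\|r_y(z)\|_\infty\le8n\kappa_1\Delta,\ \ \ell_y(z)\le\alpha_y(\Delta)+2n\Delta^2\},\qquad u_a=\max_{z\in P}z_a.\tag{4.4}$$
The test and the vector $u$ together require $N+2$ linear programs.

**Lemma 5** *Assume that (AS.4) holds.*

1. *The pair $(y,\Delta)$ is acceptable if $\|r_y(z_*)\|_\infty\le\Delta$, and in particular if $\|y-x_*\|_2\le\Delta/\kappa_1$.*
2. *If $(y,\Delta)$ is acceptable, then $K(\Delta^2)\subseteq P\subseteq K(M\Delta^2)$, and hence*
$$U_a(\Delta^2)\le u_a\le MU_a(\Delta^2).\tag{4.5}$$

**Proof.** For $z\in\Pi$, write $\varrho=\|r_y(z)\|_\infty$. By (2.2),
$$\varrho^2/(2\kappa_1)\le F(z)-\ell_y(z)\le n\varrho^2/2.\tag{4.6}$$
Under the hypothesis of the first statement,
$$\alpha_y(\Delta)\le\ell_y(z_*)\le F_*\le\alpha_y(2\Delta)+2n\Delta^2,$$
which is (4.3).

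For the second statement, write $\alpha=\alpha_y(\Delta)$. Condition (4.3) and the convexity of $\alpha_y$ give
$$\ell_y(z)\ge\alpha-2n\Delta\max[\varrho,\Delta]\qquad(z\in\Pi).\tag{4.7}$$
Combining this with (4.6) and minimizing over $\varrho$ gives the first of the inequalities
$$\alpha-2n^2\kappa_1\Delta^2\le F_*\le\alpha+\tfrac12n\Delta^2.$$
The second follows from (4.6) at a point attaining $\alpha$.

If $z\in K(\Delta^2)$, then $\ell_y(z)\le F(z)\le\alpha+2n\Delta^2$. If also $\varrho\ge\Delta$, then (4.6) and (4.7) give $\varrho^2/(2\kappa_1)\le4n\Delta\varrho$. Thus $z\in P$. Conversely, for $z\in P$,
$$F(z)\le\alpha+(2n+32n^3\kappa_1^2)\Delta^2\le F_*+M\Delta^2.\qquad\Box$$

### 4.2 The trial step

Let $(y,\Delta)$ be acceptable, and put $\eta=M^{-8}$. Given weights $w$ with $0<w\le u$, our trust region is
$$\Omega(w)=\{z\in\mathcal A\mid-\eta w\le z\le2w\}.$$
It extends slightly beyond $\Pi$. As a result, every point of $\Pi$ with $z\le w$ lies well inside it, however degenerate $\Pi$ may be.

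Given a target radius $\Delta_+\ge2^{-3D}$, the *trial step* is computed as follows. A linear program looks for $z^0\in\Pi$ with $z^0\le w$, and the step fails if there is none. Otherwise we run the LB Algorithm on $\Omega(w)$ from $z^0$, with
$$T=M^2/\Delta_+^2,\qquad\beta=10N\ln M,$$
and with $11D$ in place of $D$. We set $y_+=x(z)$ for the returned point $z$. The step *succeeds* if $(y_+,\Delta_+)$ is acceptable, and fails otherwise.

**Lemma 6** *Assume that (AS.4) holds. The trial step is well defined, and its cost is polynomial in $n$, $N$, $\log M$ and $\log D$. It succeeds if*
$$z_{*a}\le w_a\quad\text{and}\quad\pi_aw_a\le M^5\Delta_+^2\qquad\text{for all }a.\tag{4.8}$$

**Proof.** The average $z^c$ of $N$ points attaining the maxima in (4.4) lies in $\Pi$ and satisfies $z^c\ge u/N$. Put $\xi=\eta N\le1/(2\kappa_1)$. For $z\in\Omega(w)$, the point $z'=(z+\xi z^c)/(1+\xi)$ belongs to $\Pi$. Hence
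$$H(z)=(1+\xi)H(z')-\xi H(z^c)\succeq\tfrac12I.$$
In the same way, $\|g(z)\|_\infty$ and $|c(z)|$ are at most $3\cdot2^D$. The variation of $F$ on $\Omega(w)$ is thus at most $24n\,4^D\le2^{3D}$. Also $T\le2^{8D}$.

When the box is scaled to the unit cube, a point with $0\le z\le w$ has all its coordinates in $[\eta/3,2/3]$. Its barrier value is at most $N\ln(3/\eta)\le\beta-2$. So (3.2) holds, and Theorem 4 bounds the cost.

Assume now (4.8). Then $z_*\in\Omega(w)$, its barrier value is at most $\beta-2$, and
$$\langle\pi,z\rangle\ge-\eta NM^5\Delta_+^2\ge-1/T\qquad(z\in\Omega(w)).$$
By (4.1), the point $z_*$ satisfies (3.5). The returned point therefore has $F(z)\le F_*+5N/T$. Using (4.1) again, we obtain
$$\|y_+-x_*\|_2^2\le24N/T\le\Delta_+^2/\kappa_1^2.$$
The first part of Lemma 5 now applies. $\Box$

### 4.3 The algorithm and its convergence

**Algorithm 1**

**Step 0: initialization.** Set $y=0$ and $\Delta=2^D$. Compute $u$ from (4.4).

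**Step 1: start of a sweep.** Store $\Delta^\circ=\Delta$ and $u^\circ=u$. Set $w=u$ and $\Delta_+=\Delta/M^2$.

**Step 2: trial step.** Compute the trial step for $w$ and $\Delta_+$. If it fails, go to Step 1.

**Step 3: acceptance.** Replace $(y,\Delta)$ by $(y_+,\Delta_+)$, and recompute $P$ and $u$. If $\Delta\le2^{-D}$, return a point of $P$.

**Step 4: extrapolation.** Set $\theta=\Delta/\Delta^\circ$, $\Delta_+=\theta\Delta$ and
$$w_a=\begin{cases}\theta^2u_a&\text{if }u_a\le\theta u_a^\circ,\\ u_a&\text{otherwise.}\end{cases}\tag{4.9}$$
Go to Step 2.

**Theorem 7** *Assume that (AS.4) holds. Then Algorithm 1 returns $z\in\Pi$ with $F(z)\le F_*+2^{-D}$ after $O(N\log^2D)$ trial steps. Its cost is polynomial in $n$, $N$, $\log(2\kappa_1)$ and $\log D$.*

**Proof.** The initial pair is acceptable by Lemma 5, since $r_0=g$. Every target radius is at least $2^{-3D}$. On termination, Lemma 5 gives $F(z)\le F_*+M4^{-D}\le F_*+2^{-D}$.

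By (4.2) and (4.5), we always have
$$z_{*a}\le u_a,\qquad\pi_au_a\le M\Delta^2.\tag{4.10}$$
The first trial step of each sweep therefore satisfies (4.8) and succeeds. After it, $\theta\le M^{-2}$, and each further success squares $\theta$. Since $\theta>2^{-2D}$ in Step 4, a sweep contains $O(\log D)$ trial steps.

To count the sweeps, consider the $2N$ quantities
$$G_a=\log_2\frac{U_a(\Delta^2)}{z_{*a}},\qquad G'_a=\log_2\frac{\Delta^2}{\pi_aU_a(\Delta^2)}.$$
They take values in $[0,\infty]$ by (4.2), and none of them increases when $\Delta$ decreases. Suppose that a sweep ends in failure, and let $d=\log_2(1/\theta)$ at that moment. Then $2\log_2M\le d<2D$. By Lemma 6, some index $a$ violates (4.8). We distinguish the two cases of (4.9).

If $u_a\le\theta u_a^\circ$, the second condition in (4.8) follows from (4.10). Hence $z_{*a}>\theta^2u_a$, which gives $G_a<2d$. By (4.5), the decrease of $G_a$ during the sweep is at least
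$$\log_2\frac{u_a^\circ}{Mu_a}\ge d-\log_2M\ge\frac d2.$$

If $u_a>\theta u_a^\circ$, the first condition in (4.8) holds. Hence $\pi_au_a>M^5\theta^2\Delta^2$, which gives $G'_a<2d$. The decrease of $G'_a$ during the sweep is at least
$$\log_2\frac{u_a}{\theta^2Mu_a^\circ}\ge d-\log_2M\ge\frac d2.$$

In either case, one of the $2N$ quantities ends the sweep at a value $G<4D$, having decreased by at least $\max[1,G/4]$. This can happen $O(\log D)$ times to each quantity. There are thus $O(N\log D)$ sweeps, and Lemma 6 gives the cost. $\Box$

## 5 The choice of a scaling

For problem (2.1), the Hessian of the Lagrangian can be made well conditioned once the order of magnitude of the total multiplier in each class is known. There are exponentially many candidates for these $k$ magnitudes. We show that each unsuccessful candidate provides a cut, and that few cuts are needed.

### 5.1 A search on the integer lattice

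For $w,p\in\mathbf Z^d$, set $w_0=p_0=0$. We say that $a\in\{0,\dots,d\}$ *wins at $w$ against $p$* if $w_a-p_a=\max_{0\le b\le d}(w_b-p_b)$. The next lemma is proved in Appendix A.

**Lemma 8** *Let $E\ge4$. Let $W$ consist of the integer points of $[-E,E]^d$ that satisfy at most $t\ge1$ conditions of the form "$a$ does not win at $w$ against $p$". In $(2dt\log E)^{O(d)}$ operations, one can decide whether $W$ is empty. If it is not, one can find within the same bound an integer $p\in[-E,E]^d$ against which every index wins at $|W|/(2d+2)$ or more points of $W$.*

Let $J=\{0,\dots,k\}$, and consider an oracle that answers each query $p\in\mathbf Z^J$ with an index of $J$. We say that the query *excludes* $v\in\mathbf Z^J$ if its answer maximizes $v_j-p_j$ over $j\in J$.

**Lemma 9** *Let $E\ge4$ be an integer. For any such oracle, one can choose queries adaptively so that every integer point of $[-E,E]^J$ is excluded. The number of queries and operations is $(2k\log E)^{O(\sqrt k)}$, and every query satisfies $\|p\|_\infty\le3^{\lceil\sqrt k\rceil}E$.*

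**Proof.** Call an integer point of $[-E,E]^J$ a *survivor* if no query so far has excluded it. For $J'\subseteq J$, a *$J'$-oracle* is a procedure that takes $p'\in\mathbf Z^{J'}$, makes some queries, and returns an index of $J'$ that does not maximize $v_j-p'_j$ over $J'$ for any survivor $v$. The given oracle is a $J$-oracle. One call to a $\{0\}$-oracle leaves no survivor.

We construct a $J'$-oracle from a $(J'\cup J'')$-oracle, where $J''$ is a disjoint block of $d$ indices. Let the input satisfy $\|p'\|_\infty\le E'$, with $E'\ge E$. To each survivor $v$ we associate
$$w(v)=\Big(v_a-\max_{j\in J'}(v_j-p'_j)\Big)_{a\in J''}\in[-3E',3E']^d.$$
In applying Lemma 8 to these points, the additional index $0$ stands for the whole of $J'$.

Start with the set $W$ of all integer points of this cube. Choose $p$ by Lemma 8, and call the larger oracle at $(p',p)$. Let $a$ be its answer if this lies in $J''$, and let $a=0$ otherwise. Delete from $W$ the points at which $a$ wins against $p$, and repeat. The set $W$ is empty after $O(d^2\log E')$ calls.

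Let $W'$ be what remains of the cube when only the deletions with $a\ne0$ are made. It contains $w(v)$ for every survivor $v$. If $W'$ is empty, any index may be returned.

Otherwise, observe that each condition "$a$ does not win against $p$" is preserved under componentwise maxima. So $W'$ has a greatest element. That element was deleted from $W$ by a call with $a=0$, and for this call $w\le p$ on all of $W'$. The emptiness test of Lemma 8 finds a call with $a=0$ that has this property. For every survivor $v$, the inequality $w(v)\le p$ says that the maximum of $v-(p',p)$ is attained in $J'$. The answer to this call lies in $J'$ and does not attain that maximum, so we may return it.

We apply this construction with blocks of at most $\lceil\sqrt k\rceil$ indices, on at most $\lceil\sqrt k\rceil$ levels, and call the resulting $\{0\}$-oracle at $p'=0$. The range of the queries triples at each level, and the numbers of calls multiply. The stated bounds follow. $\Box$

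### 5.2 Solutions of doubly exponential accuracy

**Theorem 10** *Assume that (AS.1)–(AS.3) hold. At cost*
$$\big(n+m+\log(2\kappa)\big)^{O(1)}\,(k\nu)^{O(\sqrt k)},$$
*one can compute a point $\hat x$ with the following property. For every $x^\circ\in X$ with $\|x^\circ\|_2\le\omega$,*
$$f(\hat x)\le f(x^\circ)+1/\omega\quad\text{and}\quad q_i(\hat x)\le1/\omega\quad(i=1,\dots,m).\tag{5.1}$$

**Proof.** We first regularize the problem. Put
$$\tilde f(x)=f(x)+\tfrac12\omega^{-3}\|x\|_2^2,\qquad\tilde q_i=q_i-\frac1{2\omega},\qquad L(x,\lambda)=\tilde f(x)+\sum_{i=1}^m\lambda_i\tilde q_i(x).$$
For $\lambda\ge0$, let $\phi(\lambda)=\min_xL(x,\lambda)$, attained at $x(\lambda)$. Write $\Lambda_0=1$ and $\Lambda_j=\sum_{i\in C_j}\lambda_i$.

The procedure below terminates within the stated cost whether or not $x^\circ$ exists. To prove (5.1), assume that it does. It is a Slater point, with margin $1/(2\omega)$, for the minimization of $\tilde f$ subject to $\tilde q_i\le0$. This problem therefore has a solution $\tilde x$ and multipliers $\tilde\lambda$, with $\phi(\tilde\lambda)=\tilde f(\tilde x)\stackrel{\rm def}{=}\phi_*$. We have $\tilde f(x^\circ)\le\omega^3$ and
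$$\tilde f(x)\ge\tfrac12\omega^{-3}\|x\|_2^2-\omega\|x\|_2-\omega.$$
It follows that $|\phi_*|$, $\|\tilde x\|_2$ and $\|\tilde\lambda\|_1\le2\omega[\tilde f(x^\circ)-\phi_*]$ are all $\omega^{O(1)}$.

For every $\lambda\ge0$,
$$\phi(\lambda)+\tfrac12\omega^{-3}\|x(\lambda)-\tilde x\|_2^2\le L(\tilde x,\lambda)\le\phi_*.$$
Hence there is a tolerance $\tau=\omega^{-O(1)}$ such that
$$\phi(\lambda)\ge\phi_*-2\tau\tag{5.2}$$
implies $|q_i(x(\lambda))-q_i(\tilde x)|\le1/(2\omega)$ for $i=0,\dots,m$. Then $\hat x=x(\lambda)$ satisfies (5.1). It remains to achieve (5.2).

The value of $\phi$ at the vector of ones is at least $-\omega^{O(1)}$. Mixing this vector into $\tilde\lambda$ with a weight $\omega^{-O(1)}$ gives, by concavity, a vector $\lambda^\circ$ with $\phi(\lambda^\circ)\ge\phi_*-\tau$. The integer vector
$$v_j=\lfloor\log_2\Lambda_j(\lambda^\circ)\rfloor\qquad(j\in J)$$
lies in $[-E,E]^J$, for a known $E=O(2^\nu)$. Let $E_1=3^{\lceil\sqrt k\rceil}E$.

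*The oracle.* Given a query $p$ with $\|p\|_\infty\le E_1$, define
$$\sigma_j=2^{p_j-p_0},\qquad\zeta_j(\lambda)=\frac{\Lambda_j/\sigma_j}{\sum_{l\in J}\Lambda_l/\sigma_l},\qquad\mu=\frac1{2(k+1)^2},$$
and
$$\Pi(p)=\{\lambda\ge0\mid\zeta_j(\lambda)\ge\mu\text{ for all }j\in J\}.$$
This is a non-empty polytope with $N=m+k+1$ linear inequalities, whose slacks serve as the variables $z$ of Section 4. On it, $\mu\le\Lambda_j/\sigma_j\le1/\mu$. By (AS.2), the Hessian of $L(\cdot,\lambda)$ therefore lies between $\mu H_0$ and $(\kappa/\mu)H_0$, where
$$H_0=Q_0+\omega^{-3}I+\sum_{j=1}^k\sigma_jS_j.$$

We compute a symmetric triangular factorization of $\mu H_0$, and approximate the square roots of its pivots by powers of two, using bisection on the exponent. This gives a linear change of the variable $x$ after which $I\preceq\mu H_0\preceq4I$. The transformation, its inverse and all transformed data have norm $2^{O(E_1)}$. Thus (AS.4) holds for $F=-\phi$, with $\kappa_1=4\kappa/\mu^2$ and with $D$ any large enough constant multiple of $E_1$.

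Let $\lambda^p$ be the output of Algorithm 1, and let $x^p=x(\lambda^p)$. The point $x_*$ of Section 4 satisfies $L(x_*,\lambda)\le\max_{\Pi(p)}\phi$ for all $\lambda\in\Pi(p)$. By (4.1), $\|x^p-x_*\|_2^2\le2^{1-D}$ in the new variables. A suitable $D=O(E_1)$ therefore ensures that
$$L(x^p,\lambda)\le\phi(\lambda^p)+\tau\qquad\text{for all }\lambda\in\Pi(p).\tag{5.3}$$
Define
$$e_0=\tilde f(x^p)-\phi(\lambda^p)-\tau,\qquad e_j=\sigma_j\max_{i\in C_j}\tilde q_i(x^p)\quad(j\ge1).$$
The oracle answers with an index $j$ at which $e_j$ is smallest.

*The cut.* We claim that, if $\lambda^p$ violates (5.2), then the query does not exclude $v$.

Every probability vector $\zeta$ with entries at least $\mu$ equals $\zeta(\lambda)$ for some $\lambda\in\Pi(p)$ that is supported, in each class, on a constraint attaining the maximum in $e_j$. So (5.3) gives $\langle\zeta,e\rangle\le0$. Place all weight in excess of $\mu$ on the largest entry of $e$. With $\xi=(k+1)\mu$, we obtain
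$$(1-\xi)e_{\max}+\xi e_{\min}\le0.$$

On the other hand, $L(x^p,\lambda^\circ)\ge\phi(\lambda^\circ)>\phi(\lambda^p)+\tau$. Thus $\zeta^\circ=\zeta(\lambda^\circ)$ satisfies
$$0<\langle\zeta^\circ,e\rangle\le(1-\zeta_j^\circ)e_{\max}+\zeta^\circ_je_{\min},$$
where $j$ is the answer. Comparing the two inequalities gives
$$\zeta_j^\circ<\xi=\frac1{2(k+1)}\le\tfrac12\max_l\zeta_l^\circ.$$
Taking logarithms and integer parts, we find $v_j-p_j\le\max_l(v_l-p_l)-1$. This proves the claim.

*Conclusion.* We run the search of Lemma 9 with this oracle. Some query excludes $v$, so some $\lambda^p$ satisfies (5.2). We return the point $x^p$ for which $\phi(\lambda^p)$ is largest. Since $\log E=O(\nu)$ and $\log D=O(\nu+\sqrt k)$, Theorem 7 and Lemma 9 give the stated cost. $\Box$

## 6 Identification of the correct active set

We now assume that the data are integers. The *size* $s$ of the problem is $n+m$ plus the largest bit length of an entry.

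We need a standard consequence of quantifier elimination. For formulas of the type below, Theorem 14.16 of [4] gives an equivalent quantifier-free formula whose polynomials have integer coefficients of bit length $h\,2^{O(n^2)}$. Cauchy's bound on their roots then yields the following statement.

**Lemma 11** *Let a subset of $\mathbf R$ be defined by a formula with at most two blocks of quantifiers, each on $O(n)$ variables. Suppose that its polynomials have degree at most two and integer coefficients of at most $h$ bits. Then every nonzero boundary point $t$ of the set satisfies $\big|\log_2|t|\big|\le h\,2^{O(n^2)}$.*

**Theorem 12** *Assume that (AS.1) holds, that the data are integers of size $s$, and that $Q_1,\dots,Q_m$ have $k$ distinct null spaces. At cost $s^{O(\sqrt k)}$, one can*

1. *decide whether $X$ is empty;*
2. *compute $A(x_*)$, provided that (2.1) has a unique solution $x_*$.*

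*In particular, the cost is polynomial in $s$ if every constraint is an ellipsoid or a half-space.*

**Proof.** We group the constraints by null space, using Gaussian elimination. Let $\Theta=n2^s$. The nonzero eigenvalues of $Q_i$ are at most $\Theta$, and their product is a positive integer. They therefore lie in $[\Theta^{1-n},\Theta]$. So (AS.2) holds with $\kappa=\Theta^{2n}$, and with $S_j$ equal to $\Theta^{-n}$ times any Hessian of the class.

The statement "$x$ solves (2.1)" uses one block of universal quantifiers. Lemma 11 thus provides computable powers of two $R\ge1$ and $\gamma\le1$, with $\log R$ and $\log(1/\gamma)$ at most $s\,2^{O(n^2)}$, that have the following properties.

- The ball $\|x\|_2\le R$ meets $X$ if $X$ is non-empty.
- In the second case, this ball contains $x_*$, and every nonzero $q_i(x_*)$ with $1\le i\le m$ is at most $-\gamma$.

We add the constraint $q_{m+1}(x)=\|x\|_2^2-R^2\le0$ as a class of its own. For $t\ge0$, let $X_t$ be the compact set on which $q_1,\dots,q_{m+1}$ are all at most $t$. Consider the sets
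$$Z_0=\{t\ge0\mid X_t\ne\emptyset\}$$
and, in the second case, for $i=1,\dots,m$,
$$Z_i=\{t\ge0\mid\text{some }x\in X_t\text{ has }f(x)\le f(x_*)+t\text{ and }|q_i(x)-q_i(x_*)|\ge\gamma/4\}.$$
These sets are closed by compactness. If $X$ is empty, then $0\notin Z_0$. If the solution is unique, then $0\notin Z_i$ for $i\ge1$. By Lemma 11, there is a computable $\nu=O(n^2+\log s)$ such that (AS.3) holds for the augmented problem, $R\le\omega$, and each of these sets that omits zero also omits $1/\omega$.

Let $\hat x$ be given by Theorem 10 for the augmented problem. If $X$ is non-empty, then $\hat x\in X_{1/\omega}$ by (5.1). If $X$ is empty, then so is $X_{1/\omega}$. Evaluating the constraints at $\hat x$ therefore decides feasibility.

In the second case, we apply (5.1) with $x^\circ=x_*$. Since $1/\omega\notin Z_i$, we have $|q_i(\hat x)-q_i(x_*)|<\gamma/4$ for $i=1,\dots,m$. Hence
$$A(x_*)=\{i\in\{1,\dots,m\}\mid q_i(\hat x)>-\gamma/2\}.$$
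Both $\log\kappa$ and $\nu$ are polynomial in $s$, which gives the cost. $\Box$

The solution is always unique when (2.1) is a projection onto a non-empty $X$. The theorem also covers the example in Section 7.3 of [7], namely the minimization of $x_2$ subject to $x_2\ge x_1^2$ and $x_2\ge0$, where the two active normals coincide. The minimization of the largest of any number of strictly convex quadratics is a case with $k=1$ in its epigraph form.

## 7 Discussion and extensions

### 7.1 The complexity of identification

The problem PosSLP [2] asks whether the integer computed by a given straight-line program, starting from $1$ and using $+$, $-$ and $\times$, is positive. It is not known to be solvable in polynomial time. Tarasov and Vyalyi [25] showed that comparing the values of arithmetic circuits reduces to semidefinite feasibility. The next result shows that the same difficulty arises in identification, even for nearly spherical constraints. A polynomial bit complexity in Theorem 12 would therefore give a polynomial algorithm for PosSLP.

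**Theorem 13** *PosSLP reduces in polynomial time to the following problem. Given a point, and a non-empty intersection of one half-space with ellipsoids whose Hessians have condition number at most three, decide whether the half-space is active at the projection of the point.*

**Proof.** Let the program compute $a_0=1,a_1,\dots,a_r$. Put $n=2r+2$ and $\eta=1/(32n)$. We represent $a_j$ as a quotient $\xi_j/\upsilon_j$, starting from $\xi_0=\upsilon_0=\eta$. If $a_j$ is obtained from $a_p$ and $a_q$, we set $\upsilon_j=\upsilon_p\upsilon_q$, and
$$\xi_j=\xi_p\xi_q\qquad\text{or}\qquad\xi_j=\xi_p\upsilon_q\pm\xi_q\upsilon_p,$$
according to the operation. These equations have the form $x=G(x)$, where $x=(\xi,\upsilon)\in\mathbf R^n$. Their unique solution $\bar x$ satisfies $\|\bar x\|_\infty\le\eta$, and $\bar\xi_r$ has the sign of $a_r$.

Consider the $2n$ constraints on $(x,w)\in\mathbf R^{n+1}$ given by
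$$\|x\|_2^2+w^2-w\pm\tfrac14\big(x_i-G_i(x)\big)\le0.$$
Their Hessians lie between $I$ and $3I$. Together they say that
$$w-w^2\ge\Gamma(x)\stackrel{\rm def}{=}\|x\|_2^2+\tfrac14\|x-G(x)\|_\infty.$$
Let $\bar w\in[0,\frac12)$ solve $\bar w-\bar w^2=\Gamma(\bar x)$.

Take a feasible $(x,w)$ close to $(\bar x,\bar w)$, and put $d=\|x-\bar x\|_\infty\le\eta$. Then
$$\|x-G(x)\|_\infty\ge(1-8\eta)d\ge\tfrac34d,\qquad\|x\|_2^2\ge\|\bar x\|_2^2-\tfrac1{16}d.$$
Hence $(w-\bar w)(1-w-\bar w)\ge d/8$, and so $w-\bar w\ge d/8$. The function $\|x\|_2^2+(w+1)^2$ therefore exceeds its value at $(\bar x,\bar w)$ by at least $d/4-d/16\ge0$. By convexity, $(\bar x,\bar w)$ is the projection of $(0,-1)$.

Finally, add the constraint $\xi_r\ge0$. The point $(0,\frac12)$ remains feasible. The new constraint is inactive at the new projection exactly when $\bar\xi_r>0$. $\Box$

Our last statement is the only one that depends on [23]. We use that result in the following form: a linear program with rational data can be solved by a number of additions, subtractions, multiplications, divisions and comparisons that is polynomial in its numbers of variables and constraints.

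**Corollary 14** *Given this result, both tasks of Theorem 12 can be carried out in $s^{O(\sqrt k)}$ operations. For fixed $k$, they are solvable in polynomial time with a PosSLP oracle. Finding the active set of a projection onto a non-empty intersection of ellipsoids and half-spaces, with rational data, is equivalent to PosSLP under polynomial-time Turing reductions.*

**Proof.** Each linear program in Theorem 12 has rational data and polynomial dimensions, and so takes polynomially many operations. A polynomial number of operations can be simulated with a PosSLP oracle, by storing numerators and denominators as straight-line programs [2]. Theorem 13 gives the converse reduction. $\Box$

### 7.2 The dependence on the number of classes

The only superpolynomial part of our method is the lattice search of Section 5.1. If that search uses a single block of $k$ indices, it makes $O(k^2\nu)$ queries. The number of linear programs and Newton steps is then polynomial for every convex quadratically constrained problem. The price is $(k\nu)^{O(k)}$ operations on short integers for choosing the queries. A polynomial implementation of Lemma 9 would thus make Theorem 12 polynomial without any restriction on the Hessians.

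## 8 Conclusions and perspectives

For convex quadratic constraints with a bounded number of Hessian null spaces, polynomially many linear programs and arithmetic operations decide feasibility and identify the active set of a unique solution. No nondegeneracy is needed. For arbitrary convex quadratic constraints, the bound is subexponential in their number.

Whether that general case is polynomial remains open. So does the extension to second-order cone and semidefinite constraints, whose dual functions do not have the form used in Lemma 1.

## References

[1] X. Allamigeon, D. Dadush, G. Loho, B. Natura and L.A. Végh, "Interior point methods are not worse than Simplex", arXiv:2206.08810, 2022.

[2] E. Allender, P. Bürgisser, J. Kjeldgaard-Pedersen and P.B. Miltersen, "On the complexity of numerical analysis", SIAM Journal on Computing, vol. 38, pp. 1987–2006, 2009.

[3] A.I. Barvinok, "Feasibility testing for systems of real quadratic equations", Discrete and Computational Geometry, vol. 10, pp. 1–13, 1993.

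[4] S. Basu, R. Pollack and M.-F. Roy, "Algorithms in Real Algebraic Geometry", second edition, Springer, 2006.

[5] J.V. Burke and J.J. Moré, "On the identification of active constraints", SIAM Journal on Numerical Analysis, vol. 25, pp. 1197–1211, 1988.

[6] X. Chen, Y. Li and M. Yannakakis, "Computing a fixed point of contraction maps in polynomial queries", Proceedings of STOC, 2024.

[7] A.R. Conn, N.I.M. Gould, A. Sartenaer and Ph.L. Toint, "Global convergence of a class of trust region algorithms for optimization using inexact projections on convex constraints", SIAM Journal on Optimization, vol. 3, pp. 164–221, 1993.

[8] B. Cui, H. Li and X. Miao, "Extending Tardos's theorem to separable convex quadratic programming", arXiv:2610.07465, 2026.

[9] K. Etessami, A. Stewart and M. Yannakakis, "A polynomial time algorithm for computing extinction probabilities of multitype branching processes", SIAM Journal on Computing, vol. 46, 2017.

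[10] F. Facchinei, A. Fischer and C. Kanzow, "On the accurate identification of active constraints", SIAM Journal on Optimization, vol. 9, pp. 14–32, 1998.

[11] J. Fearnley, D. Pálvölgyi and R. Savani, "A faster algorithm for finding Tarski fixed points", ACM Transactions on Algorithms, vol. 18, 2022.

[12] A. Feodorov and S. Haslebacher, "Faster approximate fixed points of $\ell_\infty$-contractions", preprint, 2026.

[13] D. Grigoriev and D.V. Pasechnik, "Polynomial-time computing over quadratic maps I: sampling in real algebraic sets", Computational Complexity, vol. 14, pp. 20–52, 2005.

[14] M. Grötschel, L. Lovász and A. Schrijver, "Geometric Algorithms and Combinatorial Optimization", Springer, 1988.

[15] M.K. Kozlov, S.P. Tarasov and L.G. Khachiyan, "The polynomial solvability of convex quadratic programming", USSR Computational Mathematics and Mathematical Physics, vol. 20, pp. 223–228, 1980.

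[16] G. Lan, R.D.C. Monteiro and T. Tsuchiya, "A polynomial predictor-corrector trust-region algorithm for linear programming", SIAM Journal on Optimization, vol. 19, pp. 1918–1946, 2009.

[17] B. Natura, "Circuit diameter of polyhedra is strongly polynomial", preprint, 2026.

[18] Yu. Nesterov, "Introductory Lectures on Convex Optimization", Kluwer, 2004.

[19] Yu. Nesterov and A. Nemirovskii, "Interior-Point Polynomial Algorithms in Convex Programming", SIAM, 1994.

[20] J. Nie and K. Ranestad, "Algebraic degree of polynomial optimization", SIAM Journal on Optimization, vol. 20, pp. 485–502, 2009.

[21] J. Nutini, M. Schmidt and W. Hare, "Active-set complexity of proximal gradient: how long does it take to find the sparsity pattern?", Optimization Letters, vol. 13, pp. 645–655, 2019.

[22] C. Oberlin and S.J. Wright, "Active set identification in nonlinear programming", SIAM Journal on Optimization, vol. 17, pp. 577–605, 2006.

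[23] "Strongly polynomial linear programming in $O(nm^2+m^{50})$ operations", arXiv:2612.15390, 2026. That paper credits the first strongly polynomial algorithm to OpenAI (2026).

[24] L. Porkolab and L. Khachiyan, "On the complexity of semidefinite programs", Journal of Global Optimization, vol. 10, pp. 351–365, 1997.

[25] S.P. Tarasov and M.N. Vyalyi, "Semidefinite programming and arithmetic circuit evaluation", Discrete Applied Mathematics, vol. 156, pp. 2070–2078, 2008.

[26] S.A. Vavasis and Y. Ye, "A primal-dual interior point method whose running time depends only on the constraint matrix", Mathematical Programming, vol. 74, pp. 79–120, 1996.

[27] L.A. Végh, "A strongly polynomial algorithm for a class of minimum-cost flow problems with separable convex objectives", SIAM Journal on Computing, vol. 45, pp. 1729–1761, 2016.

[28] Y. Ye, "A new complexity result on minimization of a quadratic function with a sphere constraint", in "Recent Advances in Global Optimization" (C.A. Floudas and P.M. Pardalos, eds.), Princeton University Press, 1992.

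## Appendix

### A Proof of Lemma 8

We first show how to sum over $W$. Given a further integer vector $p$, both membership in $W$ and the winners against $p$ are determined by the position of $w$ relative to $O(d^2t)$ hyperplanes of the form $w_a-w_b=\text{integer}+\frac12$. Their arrangement has $(2dt)^{O(d)}$ cells, which can be listed by inserting the hyperplanes one at a time. The integer points of the cube in a cell are described by integer bounds on the differences $w_a-w_b$.

To sum a polynomial over such a set, we eliminate one variable at a time. We split into at most $d^2$ cases, according to the largest lower bound and the smallest upper bound on that variable, breaking ties by index. We require the former not to exceed the latter, and sum between them by the formulas for sums of powers. Each case is again described by bounds on differences, and the degree rises by one.

An affine function is thus summed over a cell in $(2d)^{O(d)}$ operations. In particular, we can compute $|W|$, which gives the emptiness test.

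Suppose that $W$ is non-empty. Allowing $p_0$ to vary, define on $\mathbf R^{d+1}$ the convex function
$$\Psi(p)=\frac1{|W|}\sum_{w\in W}\max_{0\le a\le d}(w_a-p_a)+\frac1{d+1}\sum_{a=0}^dp_a.$$
It is $2$-Lipschitz in the maximum norm and invariant under adding a constant to all coordinates. It is also coercive on $\{p_0=0\}$. At a minimizer, every index attains the maximum for some $w\in W$, since otherwise decreasing that coordinate would decrease $\Psi$. This forces $|p_a-p_0|\le E$ for all $a$.

Because the points of $W$ are integer,
$$\Psi(p)=\int_0^1\Psi\big(\lfloor p_0+\vartheta\rfloor,\dots,\lfloor p_d+\vartheta\rfloor\big)\,d\vartheta.\tag{A.1}$$
This reduces an evaluation of $\Psi$ to at most $d+2$ evaluations at integer points, which we know how to perform.

The ellipsoid method [14] minimizes $\Psi$ to within $1/(2d+2)$, with a number of evaluations and operations polynomial in $d$ and $\log E$. By (A.1), one of the roundings of its output is at least as good. Call this integer point $p$, and shift it so that $p_0=0$.

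Decreasing $p_a$ by one changes $\Psi$ by the fraction of $W$ at which $a$ wins, minus $1/(d+1)$. This change is at least $-1/(2d+2)$, so the fraction is at least $1/(2d+2)$. Since every index wins somewhere, $|p_a|\le E$ for all $a$. $\Box$

### B Glossary

| Symbol | Definition | Meaning |
|---|---|---|
| $k$, $\kappa$ | (AS.2) | number of Hessian classes, and spread within a class |
| $\omega$, $\nu$ | (AS.3) | range and inverse accuracy, with $\omega=2^{2^\nu}$ |
| $F$, $\ell_y$, $r_y$ | Section 2.2 | negated dual function, its linear model, and the residual |
| $B$, $\Phi_t$ | Section 3 | barrier and barrier objective |
| $U_a$, $u_a$ | Section 4 | exact and computed ranges of a dual slack |
| $\alpha_y(\Delta)$ | Section 4.1 | optimal value of the linear model |
| $\Omega(w)$ | Section 4.2 | trust region with weights $w$ |
| $\Pi(p)$ | Section 5.2 | multipliers compatible with the scaling $p$ |
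| $s$ | Section 6 | size of an integer problem |
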